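# Higher-Order Graphon Neural Networks Below Treewidth: Sharp Bounds on Order and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks are commonly compared through the patterns whose homomorphisms they can count. Herbst & Jegelka (2025) showed that an *Invariant Graphon Network* (IWN) of order $\mathsf{tw}(F)+1$ approximates the signal-weighted homomorphism density of $F$ to any accuracy $\varepsilon$. We determine how far this order can be lowered once $\varepsilon$ is fixed. For additive error, the answer is $\Theta(\log(1/\varepsilon))$: this order suffices for *every* pattern, whatever its size or treewidth, and cliques require it. Thus the $k$-WL test determines all homomorphism densities up to a worst-case error of $e^{-\Theta(k)}$. For relative error, bounded-degree patterns on $n$ nodes, and inputs with large common neighborhoods, the optimal order is $\Theta(\log(n/\varepsilon)/\log\log(n/\varepsilon))$, although the treewidth can be linear in $n$. Both rates are attained with three hidden layers. With two, the worst-case additive error is at least $1/2$ at every order.

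## 1 Introduction

Graph neural networks (GNNs) can be made more expressive by storing features on $k$-tuples of nodes, as in Invariant Graph Networks (Maron et al., 2019). Memory then grows as the $k$-th power of the graph size, so it matters how large the *order* $k$ must be for a given task.

For *exact* homomorphism counting, the answer is known. The oblivious $k$-dimensional Weisfeiler-Leman test ($k$-WL) determines the number of homomorphisms from $F$ if $\mathsf{tw}(F)\le k-1$ (Dvořák, 2010; Dell et al., 2018), and only then (Neuen, 2024, building on Roberson, 2022). Lanzinger & Barceló (2024) treat linear combinations of such counts. On graphons, Böker (2023) characterizes $k$-WL by multigraph homomorphism densities. Böker et al. (2023) and Yao et al. (2026) prove universal approximation theorems on graphon spaces.

Our starting point is the work of Herbst & Jegelka (2025), who introduce IWNs and signal-weighted homomorphism densities. Their expressivity and universality results rest on their Theorem 4.6, by which IWNs of order $\mathsf{tw}(F)+1$ approximate the density of $F$ uniformly. For a fixed pattern and $\varepsilon\to0$, Neuen's theorem shows that this order is necessary. In this work, we fix the accuracy and let the pattern grow. Arguments through the cut distance give nothing uniform here, because the counting lemma loses a factor $e(F)$.

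The closest approximation result we know is due to Barvinok & Soberón (2017). It expresses a homomorphism density, to relative error $\varepsilon$, through subpatterns with $\mathcal O(\log(v(F)/\varepsilon))$ edges. However, all input edge weights must lie within $\mathcal O(1/\Delta)$ of $1$, where $\Delta$ is the maximum degree of $F$, which excludes simple input graphs. Additive bounds independent of instance size are known for bounded-width Boolean formulas (Gopalan et al., 2013). In our setting the alphabet is the unbounded node set, and the approximation must respect its symmetries.

**Contributions.** We prove matching bounds on the order in two regimes and identify the required depth. We are not aware of an earlier bound on the order that is independent of the pattern.

- The worst-case additive error of order-$k$ IWNs over all signal-weighted homomorphism densities is $e^{-\Theta(k)}$ (Theorem 3.1).
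- For bounded-degree patterns on $n$ nodes and inputs with large common neighborhoods, such as dense Erdős–Rényi graphs, the optimal order for constant relative error is $\Theta(\log n/\log\log n)$ (Theorem 4.2).
- No fixed order compensates for the loss of the third hidden layer, even for patterns of treewidth one (Theorem 5.1).

The lower bounds on the order hold on finite simple graphs, for every model that is at most as expressive as $k$-WL.

## 2 Background

In this section, we fix notation and state the earlier results that we use. Integrals without a specified measure are Lebesgue integrals over unit cubes.

### 2.1 Graphon-Signals and Invariant Graphon Networks

A **graphon-signal** (Levie, 2023) consists of a symmetric measurable $W:[0,1]^2\to[0,1]$ and a measurable $f:[0,1]\to[-1,1]$. We write $\mathcal{WS}$ for the set of these pairs and identify finite weighted graphs with their step graphons. For a loopless multigraph $F$ on $[n]$ and $\boldsymbol d\in\mathbb N_0^n$, the **signal-weighted homomorphism density** is
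$$t((F,\boldsymbol d),(W,f))=\int\prod_{i\in[n]}f(x_i)^{d_i}\prod_{ij\in E(F)}W(x_i,x_j)\,\mathrm d\boldsymbol x .$$
For $\boldsymbol d=\boldsymbol 0$ we write $t(F,W)$. Allowing $\|f\|_\infty\le r$ only rescales densities and errors by $r^{\sum_i d_i}$.

The space $\mathsf{LE}_{k\to\ell}$ of **linear equivariant layers** is spanned by operators that integrate out some of the $k$ input coordinates and assign the others injectively to output coordinates. The result is constant in the unused output coordinates. An **IWN** is a scalar-valued map
$$\mathcal N=\mathfrak T^{(L+1)}\circ\varrho\circ\cdots\circ\varrho\circ\mathfrak T^{(1)}$$
applied to $(x,y)\mapsto(W(x,y),f(x))$. Each $\mathfrak T^{(s)}$ is a finite matrix of linear equivariant layers plus constant biases (Herbst & Jegelka, 2025, Definition 4.3). The network has $L$ **hidden layers**, and its **order** is the largest tensor order that occurs.

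Throughout, $k\ge2$ and $\varrho$ is a fixed continuous non-polynomial function. Let $\mathfrak F^{k,L}$ denote the IWNs of order at most $k$ with at most $L\le\infty$ hidden layers. Widths and weights are unrestricted.

### 2.2 $k$-WL and Homomorphism Expressivity

Two graphon-signals are **$k$-WL indistinguishable** if and only if their signal-weighted densities agree for all multigraphs of treewidth at most $k-1$ (Herbst & Jegelka, 2025, Theorem 3.4). We call a function **$k$-WL bounded** if it agrees on all such pairs. IWNs of order $k$ have this property (Lemma A.2).

Our hard instances start from the construction of Cai et al. (1992). Let $B$ be a connected graph, $v_0\in V(B)$, and $\beta\in\mathbb F_2$. The nodes of $\mathrm{CFI}_\beta(B)$ are the pairs $(v,a)$, where $v\in V(B)$ and $a$ labels the edges at $v$ by elements of $\mathbb F_2$ with sum $\beta\cdot\mathbf 1\{v=v_0\}$. Nodes $(v,a)$ and $(v',a')$ are adjacent if $vv'\in E(B)$ and $a_{vv'}=a'_{vv'}$. By Neuen (2024, Theorem 4.2 and Lemma 4.4 of the arXiv version), following Dawar & Richerby (2007),
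$$\mathsf{tw}(F)<k\le\mathsf{tw}(B)\quad\Longrightarrow\quad\mathsf{hom}(F,\mathrm{CFI}_0(B))=\mathsf{hom}(F,\mathrm{CFI}_1(B)).\tag{1}$$
Cubic expanders have linear treewidth (see Grohe & Marx, 2009). Hence, for an absolute constant $C_0$ and every $k$, there is a connected cubic $B$ with $\mathsf{tw}(B)\ge k$ and $v(B)\le C_0k$.

## 3 Additive Approximation of Homomorphism Densities

In this section, we allow all patterns and all inputs. Define
$$\mathcal E(k,L):=\sup_{F,\boldsymbol d}\ \inf_{\mathcal N\in\mathfrak F^{k,L}}\ \sup_{(W,f)\in\mathcal{WS}}\big|t((F,\boldsymbol d),(W,f))-\mathcal N(W,f)\big| .$$
Large patterns cannot be discarded as having small density. For example, $t(K_n,1-W)$ is the probability that $n$ random nodes span no edge. For every $n\ge 2$, it takes all values in $[0,1]$ as $W$ varies.

**Theorem 3.1** (Optimal order for additive error). *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $3\le L\le\infty$,*
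$$e^{-Ck}\ \le\ \mathcal E(k,L)\ \le\ 3e^{-ck}.$$
*The lower bound holds for every $k$-WL bounded function, with a clique as pattern and two simple graphs as inputs.*

See § B for the proof. For the upper bound, we scan the nodes of $F$ and *pin* a node whenever its image substantially reduces the room left for the other nodes. Each pinned node occupies one tensor coordinate, and configurations with many pinned nodes have exponentially small total weight. The unpinned nodes interact weakly, so a truncated inclusion-exclusion formula handles them.

The pinning rule is a continuous version of the graph container method (Kleitman & Winston, 1982; Sapozhenko, 2001). Jenssen et al. (2021) combine containers with cluster expansions to count independent sets. Our tail bound adapts the satisfiability coding lemma of Paturi et al. (1997).

The theorem has a consequence that does not mention networks. Here $\mathbb G_n(W)$ denotes the $W$-random graph on $[n]$.

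**Corollary 3.2** ($k$-WL nearly determines all densities). *If $(W,f)$ and $(V,g)$ are $k$-WL indistinguishable, then*
$$\sup_{F,\boldsymbol d}\big|t((F,\boldsymbol d),(W,f))-t((F,\boldsymbol d),(V,g))\big|\le6e^{-ck}.$$
*The same bound holds for $|\mathbb P(\mathbb G_n(W)=H)-\mathbb P(\mathbb G_n(V)=H)|$, for all $n$ and all graphs $H$ on $[n]$. Both bounds are optimal up to the constant in the exponent.*

## 4 Relative Approximation of Homomorphism Densities

We now turn to densities that are exponentially small in $v(F)$, for which relative error is the informative measure. Some assumption is needed: in Lemma A.3, a clique on $\mathcal O(k)$ nodes occurs in only one of two $k$-WL indistinguishable graphs.

**Definition 4.1** (Rich graphons). A graphon $W$ is **$(\Delta,q)$-rich** if $\int\prod_{a=1}^\Delta W(x_a,y)\,\mathrm dy\ge q$ for almost all $x_1,\dots,x_\Delta$.

For a simple graph, this says that any $\Delta$ nodes have a $q$-fraction of all nodes as common neighbors. Every $W\ge q^{1/\Delta}$ is rich. If $W$ is $(\Delta,q')$-rich with $q'>q$, then $\mathbb G_N(W)$ is $(\Delta,q)$-rich with probability tending to one, by Hoeffding's inequality and a union bound. Set
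$$\mathcal R(n,k,L):=\sup_{F,\boldsymbol d}\ \inf_{\mathcal N\in\mathfrak F^{k,L}}\ \sup_{(W,f)}\frac{|t((F,\boldsymbol d),(W,f))-\mathcal N(W,f)|}{t(F,W)},$$
where $F$ is simple with $n$ nodes and maximum degree at most $\Delta$, and $W$ is $(\Delta,q)$-rich. We normalize by the unweighted density because a signed signal can cause cancellation.

**Theorem 4.2** (Optimal order for relative error). *Fix $\Delta\ge3$ and $q\in(0,1)$. There are $c,C>0$, depending only on $\Delta$ and $q$, such that for $k\ge C$ and $3\le L\le\infty$:*

1. *$\mathcal R(n,k,L)\le\exp(nk^{-ck})-1$ for all $n$.*
2. *$\mathcal R(n,k,L)\ge\min\{1/2,\ nk^{-Ck}\}$ for all $n\ge Ck$. This bound holds for every $k$-WL bounded function, already on simple graphs and with $\boldsymbol d=\boldsymbol 0$.*

*In particular, for large $n$ and $2^{-n}\le\varepsilon\le1/4$, the least $k$ with $\mathcal R(n,k,L)\le\varepsilon$ is*
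$$\Theta\!\left(\frac{\log(n/\varepsilon)}{\log\log(n/\varepsilon)}\right).$$

For cubic expander patterns and constant $\varepsilon$, this lowers the order from $\Theta(n)$ to $\mathcal O(\log n/\log\log n)$.

The proof is in § C. Half of the tensor coordinates hold random landmark nodes. These define a finite-rank approximation of $W$, in the spirit of the sampled regularity partitions of Lovász & Szegedy (2007). The network treats the finite-rank part exactly and uses the other coordinates to expand in the remainder. Unlike interpolation methods, this needs no zero-free region.

## 5 Depth of Invariant Graphon Networks

Both upper bounds use three hidden layers, and the lower bounds show that further layers do not improve the rates. With one layer fewer, Theorem 3.1 fails completely.

**Theorem 5.1** (Three hidden layers are necessary). *For every $k\ge2$, we have $\mathcal E(k,2)\ge1/2$. This holds already for $\boldsymbol d=\boldsymbol 0$ and multigraphs whose underlying simple graph is a disjoint union of stars.*

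For these patterns, the constant output $1/2$ has error at most $1/2$, so two hidden layers give no worst-case advantage over ignoring the input. In contrast, order $2$ and three hidden layers achieve any accuracy on them, by Lemma A.1.

The proof (§ D) exploits the cut distance discontinuity of multigraph densities, which Herbst & Jegelka (2025) emphasize. We build weighted graphs whose structure is hidden from the linear averages in the first layer but visible to parallel edges. Moment matching, as in Lepski et al. (1999), then hides a mixture parameter from the next layer.

## 6 Conclusion

Treewidth governs the order needed to count homomorphisms exactly. At a prescribed accuracy, much smaller orders suffice, and we have determined them up to constant factors in two regimes.

Our results concern order and depth. The widths in our constructions depend on the pattern and can be very large, and we did not optimize the constants. It remains open whether $\mathcal E(k,3)^{1/k}$ converges. Theorem 5.1 uses parallel edges and weighted inputs, so the rate for two hidden layers and simple patterns is also open.

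# Appendices

## A Extended Background

### A.1 Functions Computed by IWNs

Fix $k$. The **features of level $0$** are the functions $W(x_a,x_b)$, $a\ne b$, and $f(x_a)$ on $[0,1]^k$. A **feature of level $L+1$** has the form $\mathsf T(\psi(\phi_1,\dots,\phi_p))$, where the $\phi_i$ have level $L$, the map $\psi:\mathbb R^p\to\mathbb R$ is continuous, and $\mathsf T\in\mathsf{LE}_{k\to k}$. Neither $\psi$ nor $\mathsf T$ may depend on $(W,f)$. A feature of level $L$ also has level $L+1$, and permuting its coordinates preserves the level.

**Lemma A.1.** *A feature of level $L$ that is constant in $\boldsymbol x$ is a uniform limit on $\mathcal{WS}$ of networks in $\mathfrak F^{k,L}$.*

*Proof.* Every feature is bounded uniformly in $(W,f)$. We show by induction that each finite tuple of level-$L$ features is uniformly approximable in $L^\infty$ by an order-$k$ equivariant network with $L$ hidden layers. Level $0$ is computed exactly by $\mathfrak T^{(1)}$.

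For the inductive step, approximate each $\psi$ on a compact neighborhood of the relevant range by a perceptron with one hidden layer (Pinkus, 1999, Theorem 3.1). Merge its first affine map into the preceding linear layer and its second into $\mathsf T$. The errors tend to zero because $\psi$ is uniformly continuous on compact sets and $\mathsf T$ is bounded on $L^\infty$. Finally, merge integration over $[0,1]^k$ into the last layer. ∎

**Lemma A.2.** *Every IWN of order at most $k$ is $k$-WL bounded.*

*Proof.* This is a standard argument. Approximating $\varrho$ uniformly on a large interval, we may assume that it is a polynomial. We claim that every channel is then a linear combination of rooted signal-weighted densities. Moreover, each pattern has a tree decomposition with bags of size at most $k$, one of which contains all roots.

This holds for the input. A product glues two patterns along their roots, and we join their decompositions through a bag consisting of the roots. A basis operator forgets, reorders and adds roots, and we attach a bag consisting of the new roots. So the output is a linear combination of densities of treewidth at most $k-1$. ∎

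### A.2 A Pair of Indistinguishable Graphs

Take a connected cubic $B$ with $\mathsf{tw}(B)\ge k$ and $b:=v(B)\le C_0k$. Obtain $X_\beta$ from $\mathrm{CFI}_\beta(B)$ by also joining $(v,a)$ and $(v',a')$ whenever $v,v'$ are distinct and nonadjacent. This is the clique encoding of Feige et al. (1996). Both graphs have $4b$ nodes.

**Lemma A.3.**

1. *$\mathsf{hom}(F,X_0)\ge\mathsf{hom}(F,X_1)$ for all $F$. Equality holds if $\mathsf{tw}(F)<k$, and the inequality is strict for $F=B$.*
2. *$\mathsf{hom}(K_b,X_0)\ge b!$ and $\mathsf{hom}(K_b,X_1)=0$.*

*Proof.* A homomorphism $F\to X_\beta$ projects to a proper coloring $c:V(F)\to V(B)$. Let $F_c$ be the spanning subgraph of edges that $c$ maps to edges of $B$. The lifts of $c$ to $X_\beta$ are exactly its lifts to homomorphisms $F_c\to\mathrm{CFI}_\beta(B)$. They are the solutions of a linear system over $\mathbb F_2$ whose matrix does not depend on $\beta$ and which is homogeneous for $\beta=0$. Thus there are at least as many lifts for $\beta=0$ as for $\beta=1$.

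The same inequality holds for the lifts of every homomorphism $F_c\to B$. If $\mathsf{tw}(F)<k$, then (1) applies to $F_c$, so all these inequalities are equalities.

For $F=B$ and $c=\mathrm{id}$, adding all parity equations gives $0=\beta$. This system is therefore solvable exactly when $\beta=0$, which proves strictness. A $b$-clique in $X_\beta$ has one node above each $v\in V(B)$, so the $b$-cliques are precisely the solutions of this system. ∎

## B Additive Approximation of Homomorphism Densities

We work slightly more generally. For distinct $i,j\in[n]$, let $w_{ij}=w_{ji}=\omega_{ij}\circ W$, where $\omega_{ij}:[0,1]\to[0,1]$ is continuous. Put $u_{ij}:=1-w_{ij}$ and $g_i:=f^{d_i}$. For $A\subseteq[n]$, define
$$\Phi_A:=\prod_{\{i,j\}\subseteq A}w_{ij}(x_i,x_j),\qquad g_A:=\prod_{i\in A}g_i(x_i),\qquad Z:=\int\Phi_{[n]}\,g_{[n]}.$$
If $\omega_{ij}$ raises its argument to the multiplicity of $ij$ in $F$, then $Z=t((F,\boldsymbol d),(W,f))$. We measure how much $\boldsymbol x_A$ restricts all nodes by
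$$h_j^A(z):=\prod_{i\in A\setminus\{j\}}w_{ij}(x_i,z),\qquad P_A:=\sum_{j\in[n]}\Big(1-\int h_j^A(z)\,\mathrm dz\Big).$$

### B.1 A Coding Inequality

**Lemma B.1.** $\int\Phi_{[n]}\exp(P_{[n]}/2)\le1$.

*Proof.* Let $q_j^-:=\int h_j^{[j-1]}$, $q_j^+:=\int h_j^{[n]\setminus[j]}$, and $P^\pm:=\sum_j(1-q_j^\pm)$. Then
$$\Phi_{[n]}e^{P^-}=\prod_{j=1}^n h_j^{[j-1]}(x_j)\,e^{1-q_j^-},$$
and $q_j^-$ depends only on $x_1,\dots,x_{j-1}$. Integrate in the order $x_n,\dots,x_1$, using $qe^{1-q}\le1$ at each step. This gives $\int\Phi_{[n]}e^{P^-}\le1$, and the reverse order gives the same for $P^+$. Since $1-ab\le(1-a)+(1-b)$ on $[0,1]^2$, we have $P_{[n]}\le P^-+P^+$. The Cauchy–Schwarz inequality finishes the proof. ∎

### B.2 Weakly Interacting Nodes

Set $\delta:=1/24$. Let $U\subseteq[n]$, and let $\nu_i$, $i\in U$, be measures on $[0,1]$ of masses $a_i\le1$ such that
$$\sum_{j\in U\setminus\{i\}}\int u_{ij}(y,z)\,\mathrm d\nu_j(z)\le\delta\qquad\text{for all }i\in U\text{ and }\nu_i\text{-a.e. }y.\tag{2}$$
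Write $\nu_S$ for the product measure over $S\subseteq U$, and put
$$D:=\sum_{i\in U}(1-a_i),\qquad M:=\sum_{\{i,j\}\subseteq U}\int u_{ij}\,\mathrm d\nu_{\{i,j\}},\qquad Y:=\int\Phi_Ug_U\,\mathrm d\nu_U.$$
Let $\zeta_S:=\sum_H\prod_{ij\in E(H)}(-u_{ij}(x_i,x_j))$, where $H$ ranges over the simple graphs on $S$ without isolated nodes, and $\zeta_\varnothing=1$. Then $\Phi_U=\sum_{S\subseteq U}\zeta_S$. Define the truncation
$$Y^{(s)}:=\sum_{S\subseteq U,\ |S|\le s}\ \int\zeta_Sg_S\,\mathrm d\nu_S\prod_{i\in U\setminus S}\int g_i\,\mathrm d\nu_i .$$

**Lemma B.2.** *Under (2),*
$$|Y|\le e^{-D/2-3M/8}\qquad\text{and}\qquad|Y-Y^{(s)}|\le e^{-D/2-s/2+15M}.$$

The first bound is a correlation inequality in the style of Suen (1990), and the second uses the tree bound of Penrose (1967). We prove both directly.

*Proof.* **First bound.** Extend each $\nu_i$ to a probability measure by adding an atom at a new point where all $u_{ij}$ vanish. Let $Z_A:=\mathbb E\,\Phi_A$ under the product of these measures. Note that $\Phi_A$ decreases as $A$ grows.

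For $i\notin A$, we have $Z_{A\cup\{i\}}\ge Z_A/2$. Indeed, by induction on $|A|$,
$$Z_{A\cup\{i\}}\ge Z_A-\sum_{j\in A}\mathbb E[u_{ij}]\,Z_{A\setminus\{j\}}\ge(1-2\delta)Z_A.$$
In particular, $Z_{A\setminus\{j,l\}}\le4Z_A$. Put $\mu:=\sum_{j\in A}\mathbb E[u_{ij}]$. For $j\in A$, condition (2) gives
$$\mathbb E[u_{ij}\Phi_A]\ge\mathbb E[u_{ij}]Z_{A\setminus\{j\}}-\sum_{l\in A\setminus\{j\}}\mathbb E[u_{ij}u_{jl}]Z_{A\setminus\{j,l\}}\ge(1-4\delta)\,\mathbb E[u_{ij}]Z_A .$$
Similarly,
$$\sum_{\{j,l\}\subseteq A}\mathbb E[u_{ij}u_{il}\Phi_A]\le4Z_A\sum_{\{j,l\}\subseteq A}\mathbb E[u_{ij}u_{il}]\le2\delta\mu Z_A .$$
The second Bonferroni inequality, applied to $\prod_{j\in A}(1-u_{ij})$, now yields
$$Z_{A\cup\{i\}}\le(1-(1-6\delta)\mu)Z_A\le e^{-3\mu/4}Z_A.$$
Adding the nodes one at a time, we get $|Y|\le Z_U\le e^{-3M/4}$. Also $|Y|\le\prod_ia_i\le e^{-D}$. Take the geometric mean.

**Second bound.** Since $a_i\le e^{-(1-a_i)/2}$, we have $\prod_{i\in U\setminus S}a_i\le e^{-D/2+|S|/2}$. Therefore
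$$|Y-Y^{(s)}|\le e^{-D/2-s/2}\sum_{S\subseteq U}e^{|S|}\int|\zeta_S|\,\mathrm d\nu_S.\tag{3}$$
Order the pairs of nodes, and group the graphs $H$ by their minimum spanning forest $J$. The group of $J$ consists of $J$ together with an arbitrary subset of a fixed set of further edges. It therefore sums to $\prod_{ij\in E(J)}(-u_{ij})$ times a product of factors $1-u_{ij}\in[0,1]$. Hence $|\zeta_S|\le\sum_J\prod_{ij\in E(J)}u_{ij}$, summed over the forests on $S$ without isolated nodes. Splitting forests into trees, the sum in (3) is at most $\exp(\sum_{\ell\ge2}e^\ell\tau_\ell)$. Here $\tau_\ell$ is the sum of $\int\prod_{ij\in E(J)}u_{ij}\,\mathrm d\nu_{V(J)}$ over all trees $J$ on $\ell$ nodes of $U$.

There are at most $4^{\ell-2}$ rooted plane trees with $\ell$ nodes. For each, the sum over injective labelings is at most $2M\delta^{\ell-2}$: remove leaves using (2) until one edge remains. Every labeled tree is counted at least twice, so $\tau_\ell\le M(4\delta)^{\ell-2}$. Thus $\sum_\ell e^\ell\tau_\ell\le e^2M/(1-e/6)\le15M$. ∎

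### B.3 Proof of Theorem 3.1

For the upper bound, assume first that $k\ge124$. Set $m:=\lfloor k/124\rfloor$ and $s:=123m$.

**Step 1: Pinning.** For $i\notin A$, define the *load*
$$\ell_i^A(y):=\sum_{j\ne i}\int u_{ij}(y,z)\,h_j^A(z)\,\mathrm dz,\qquad\text{so that}\qquad P_{A\cup\{i\}}-P_A=\ell_i^A(x_i)\ge0.\tag{4}$$
Fix a continuous $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\delta/2]$ and to $1$ on $[\delta,\infty)$. For $T\subseteq[n]$, put $\theta_i^T:=\theta\circ\ell_i^{T\cap[i-1]}$ and
$$\alpha_T:=\prod_{i\in T}\theta_i^T(x_i),\qquad\pi_T:=\alpha_T\prod_{i\notin T}\big(1-\theta_i^T(x_i)\big).$$
For fixed $\boldsymbol x$, the weights $\pi_T$ form the law of the set obtained by scanning $i=1,\dots,n$ and pinning $i$ with probability $\theta_i^T(x_i)$. Hence $\sum_T\pi_T=1$. If $\pi_T>0$, then (4) gives $P_{[n]}\ge P_T\ge|T|/48$. By Lemma B.1,
$$\sum_{|T|>m}\int\Phi_{[n]}\pi_T\le\int\Phi_{[n]}\mathbf 1\{P_{[n]}\ge m/48\}\le e^{-m/96}.\tag{5}$$

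**Step 2: The unpinned nodes.** Fix $T$ and $\boldsymbol x_T$. For $i\in U:=[n]\setminus T$, let $\nu_i$ have density $(1-\theta_i^T)h_i^T$. This measure is concentrated on $\{\ell_i^{T\cap[i-1]}<\delta\}$, and every $\nu_j$ has density at most $h_j^{T\cap[i-1]}$. So (2) holds. Denote the quantities of § B.2 by $D_T,M_T,Y_T,Y_T^{(s)}$. Then
$$\int\Phi_{[n]}g_{[n]}\pi_T=\int\alpha_T\Phi_Tg_TY_T\,\mathrm d\boldsymbol x_T.$$
Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $(-\infty,3m]$ and to $0$ on $[4m,\infty)$. Lemma B.2 gives
$$\big|Y_T-\chi(M_T)Y_T^{(s)}\big|\le(1-\chi(M_T))|Y_T|+\chi(M_T)\big|Y_T-Y_T^{(s)}\big|\le e^{-D_T/2-9m/8},\tag{6}$$
since $-s/2+60m=-3m/2$. Our approximation is
$$\widetilde Z:=\sum_{|T|\le m}\int\alpha_T\Phi_Tg_T\,\chi(M_T)\,Y_T^{(s)}\,\mathrm d\boldsymbol x_T .$$

**Step 3: Summing the errors.** The number of sets $T$ grows with $n$, but the factor $e^{-D_T/2}$ compensates for this. Put $p_i^T:=\int\theta_i^T(y)\,\mathrm dy$, so that $D_T\ge\sum_{i\notin T}p_i^T$. We claim that
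$$\sum_{T\subseteq[n]}\int\prod_{i\in T}\frac{\theta_i^T(x_i)}e\prod_{i\notin T}e^{-p_i^T/2}\,\mathrm d\boldsymbol x\le1 .$$
The function $\theta_i^T$ is determined by $T\cap[i-1]$ and the earlier variables. We can therefore sum over whether $n\in T$ and integrate $x_n$, then do the same for $n-1$, and so on. Each step produces a factor $p/e+e^{-p/2}$ with $p\in[0,1]$. This convex function is at most $1$ at both endpoints, which proves the claim.

It follows that $\sum_{|T|\le m}\int\alpha_Te^{-D_T/2}\le e^m$. With (5) and (6), we obtain
$$|Z-\widetilde Z|\le e^{-m/96}+e^{-m/8}\le2e^{-m/96}.$$

**Step 4: The network.** Every load occurring in $\widetilde Z$ is a feature of level $1$ involving at most $m+2$ variables. The quantities $M_T$, $\int g_i\,\mathrm d\nu_i$ and $\int\zeta_Sg_S\,\mathrm d\nu_S$ are integrals of continuous functions of loads and of values of $W$ and $f$. They involve at most $m+s\le k$ variables and thus have level $2$. Hence $\widetilde Z$ has level $3$.

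Lemma A.1 gives $\mathcal E(k,3)\le2e^{-m/96}\le3e^{-k/12000}$. For $k<124$, the zero network satisfies the last bound.

**Lower bound.** Equip $X_0$ and $X_1$ with the zero signal. Parallel edges do not affect densities in simple graphs, so the two inputs are $k$-WL indistinguishable by Lemma A.3. Their $K_b$-densities differ by at least $b!/(4b)^b\ge(4e)^{-b}$. Every $k$-WL bounded function therefore errs by at least $\frac12(4e)^{-C_0k}$ on one of them. By Lemma A.2, this includes all IWNs of order at most $k$. ∎

### B.4 Proof of Corollary 3.2

By Lemma A.2, the approximating networks agree on the two inputs, and the triangle inequality gives the first claim. For the second, apply § B.3 with $\boldsymbol d=\boldsymbol 0$, taking $w_{ij}=W$ on the edges of $H$ and $w_{ij}=1-W$ on its non-edges. The graphs $X_0,X_1$ with $F=H=K_b$ show optimality. ∎

## C Relative Approximation of Homomorphism Densities

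Write $T_W$ for the integral operator of a kernel $W$ on $L^2[0,1]$, and $\|\cdot\|$ for the operator norm.

### C.1 Approximation from Landmarks

Fix $\boldsymbol z\in[0,1]^m$. Given $x$, draw independent bits $\sigma_a\sim\mathrm{Bernoulli}((1+W(x,z_a))/3)$, $a\in[m]$. Let $\varphi_\sigma(x)$ be the probability of the outcome $\sigma\in\{0,1\}^m$, and let $p_\sigma:=\int\varphi_\sigma\ge3^{-m}$. Define
$$\Pi h:=\sum_\sigma\frac{\langle\varphi_\sigma,h\rangle}{p_\sigma}\varphi_\sigma,\qquad W_{\boldsymbol z}(x,y):=\sum_{\sigma,\sigma'}\frac{\langle\varphi_\sigma,T_W\varphi_{\sigma'}\rangle}{p_\sigma p_{\sigma'}}\,\varphi_\sigma(x)\varphi_{\sigma'}(y).\tag{7}$$
The coefficients of $W_{\boldsymbol z}$ lie in $[0,1]$ and $\sum_\sigma\varphi_\sigma=1$, so $W_{\boldsymbol z}$ is a graphon. Its operator is $\Pi T_W\Pi$. For uniformly random $x$,
$$\langle h,(I-\Pi)h\rangle=\mathbb E\,\mathrm{Var}(h(x)\mid\sigma)=\min_{\psi}\mathbb E\,(h(x)-\psi(\sigma))^2.\tag{8}$$
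In particular, $0\preceq\Pi\preceq I$. Put $A:=(I-\Pi)^{1/2}$ and
$$Q(\boldsymbol z):=\|AT_W^2\|_{\mathrm{HS}}^2=t(C_4,W)-\sum_\sigma\langle\varphi_\sigma,T_W^4\varphi_\sigma\rangle/p_\sigma.\tag{9}$$

**Lemma C.1.** *We have $\int Q(\boldsymbol z)\,\mathrm d\boldsymbol z\le4/m$ and $\|T_{W-W_{\boldsymbol z}}\|\le2Q(\boldsymbol z)^{1/4}$.*

*Proof.* Let $h_y(x):=\int W(x,z)W(z,y)\,\mathrm dz$, so that $Q=\int\langle h_y,(I-\Pi)h_y\rangle\,\mathrm dy$. In (8), choose
$$\psi(\sigma)=\frac1m\sum_{a=1}^m(3\sigma_a-1)W(z_a,y).$$
For fixed $x,y$ and random $\boldsymbol z,\sigma$, the summands are independent, bounded by $2$ in absolute value, and have mean $h_y(x)$. This gives the first claim.

For the second, $\|AT_W\|^2=\|AT_W^2A\|\le Q^{1/2}$, so $\|(I-\Pi)T_W\|\le Q^{1/4}$. Now use $T_W-\Pi T_W\Pi=(I-\Pi)T_W+\Pi T_W(I-\Pi)$. ∎

### C.2 Expansion in the Remainder

Let $F$ and $W$ be as in Theorem 4.2, let $W'$ be any graphon, and put $R:=W-W'$. For $H\subseteq E(F)$, set
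$$Z_H:=\int\prod_if(x_i)^{d_i}\prod_{ij\in H}R(x_i,x_j)\prod_{ij\in E(F)\setminus H}W'(x_i,x_j)\,\mathrm d\boldsymbol x.$$
Then $Z:=t((F,\boldsymbol d),(W,f))=\sum_HZ_H$. Let $Z^{(m)}$ be the sum over those $H$ whose components all have at most $m$ nodes.

**Lemma C.2.** *If $\|T_R\|\le\eta$ and $\kappa:=\Delta^2q^{-2}\eta^{1/(2\Delta^2)}\le1/2$, then*
$$|Z-Z^{(m)}|\le t(F,W)\,\big(\exp(2n\kappa^m)-1\big).$$

*Proof.* Call a connected edge set *large* if it spans more than $m$ nodes. Inclusion-exclusion over the large components of $H$ gives
$$Z^{(m)}=\sum_{\mathcal C}(-1)^{|\mathcal C|}Z[\mathcal C].$$
Here $\mathcal C$ ranges over the families of node-disjoint large sets, and $Z[\mathcal C]$ sums $Z_H$ over all $H$ that have each member of $\mathcal C$ as a component. Thus $Z[\varnothing]=Z$.

Let $S$ be the set of nodes covered by $\mathcal C$, and let $j$ be its total number of edges. The integrand of $Z[\mathcal C]$ has the factor $R$ on the edges of $\mathcal C$ and $W'$ on all other edges meeting $S$. The edges of $F-S$ are unconstrained, so they carry $R+W'=W$.

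Greedily choose at least $j/(2\Delta^2)$ edges of $\mathcal C$ that form an induced matching in $F$. Fix all variables except their endpoints. The integral over the endpoints factors into terms $\langle h,T_Rh'\rangle$ with $|h|,|h'|\le1$, each of absolute value at most $\eta$. We keep the factors on the edges of $F-S$ and bound all other factors by $1$. This gives
$$|Z[\mathcal C]|\le\eta^{j/(2\Delta^2)}\,t(F-S,W).$$
By richness, restoring one node multiplies the density by at least $q$. As $|S|\le2j$, we have $t(F-S,W)\le q^{-2j}t(F,W)$. Hence $|Z[\mathcal C]|\le(\kappa/\Delta^2)^j\,t(F,W)$.

There are at most $n\Delta^{2j}$ connected sets of $j$ edges, since each is traced by a closed walk of length $2j$. A large set has at least $m$ edges. Dropping the disjointness requirement, we conclude that
$$\sum_{\mathcal C\ne\varnothing}\frac{|Z[\mathcal C]|}{t(F,W)}\le\exp\Big(n\sum_{j\ge m}\kappa^j\Big)-1\le\exp(2n\kappa^m)-1.\qquad∎$$

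### C.3 Proof of Theorem 4.2

**Upper bound.** Let $m:=\lfloor k/2\rfloor\ge5$, and write $Z^{(m)}(\boldsymbol z)$ for the truncation with $W'=W_{\boldsymbol z}$. Choose a continuous $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,8/m]$ and to $0$ on $[16/m,\infty)$. Lemma C.1 and Markov's inequality give $\int\chi(Q)\ge1/2$. Therefore
$$\widetilde Z:=\frac{\int\chi(Q(\boldsymbol z))\,Z^{(m)}(\boldsymbol z)\,\mathrm d\boldsymbol z}{\max\{1/2,\ \int\chi(Q(\boldsymbol z))\,\mathrm d\boldsymbol z\}}$$
is a weighted average over landmarks for which $\|T_R\|\le\eta:=4m^{-1/4}$. For $k$ large in terms of $\Delta$ and $q$, we have $\kappa\le m^{-1/(9\Delta^2)}\le1/2$ and $2\kappa^m\le k^{-k/(20\Delta^2)}$. By Lemma C.2, $\widetilde Z$ has the claimed error with $c=1/(20\Delta^2)$.

To implement $\widetilde Z$, substitute the finite sum (7) for every occurrence of $W_{\boldsymbol z}$ in $Z_H$, including those inside $R$. Each resulting integral factors over the components of $([n],H)$. Every factor is an integral, over at most $m$ variables, of a polynomial in $W(x_i,x_j)$, $W(x_i,z_a)$ and $f(x_i)$. It is thus a feature of level $1$ and order at most $2m\le k$.

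The integrals in the coefficients of (7) and in (9) use at most five variables besides $\boldsymbol z$, so they also have level $1$. All denominators are bounded away from zero. Hence $Q$ and $Z^{(m)}$ are continuous functions of level-$1$ features. The two integrals over $\boldsymbol z$ have level $2$, and $\widetilde Z$ has level $3$. Since $t(F,W)\ge q^n$, Lemma A.1 implements $\widetilde Z$ with arbitrarily small additional relative error.

**Lower bound.** Let $G_\beta$ be the join of $X_\beta$ with a clique on $N:=\lceil(4b+\Delta)/(1-q)\rceil$ nodes. It has $v:=4b+N=\mathcal O_{\Delta,q}(k)$ nodes. Any $\Delta$ nodes have at least $N-\Delta\ge qv$ common neighbors, so both graphs are rich. Moreover,
$$\mathsf{hom}(F,G_\beta)=\sum_{S\subseteq V(F)}\mathsf{hom}(F[S],X_\beta)\,\mathsf{hom}(F-S,K_N).$$
By Lemma A.3, the graphs $G_0,G_1$ with zero signals are $k$-WL indistinguishable, and $\mathsf{hom}(B,G_0)\ge\mathsf{hom}(B,G_1)+1$.

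For $n\ge b$, let $F$ consist of $\lfloor n/b\rfloor$ copies of $B$, padded to $n$ nodes with isolated nodes. Since $\mathsf{hom}(B,G_1)\le v^b$,
$$\frac{t(F,G_0)}{t(F,G_1)}\ge(1+v^{-b})^{\lfloor n/b\rfloor}\ge1+\frac n{2bv^b}.$$
If one value approximates both densities with relative error $\varepsilon\le1/2$, this ratio is at most $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. Thus $\varepsilon\ge n/(8bv^b)\ge nk^{-Ck}$.

**The optimal order.** Put $X:=\log(n/\varepsilon)$ and $k=\lfloor aX/\log X\rfloor$ for a constant $a>0$. Since $\log n\le X=\mathcal O(n)$, we have $C\le k\le n/C$ for large $n$. If $a$ is large, then $nk^{-ck}\le\varepsilon/2$, so $\mathcal R\le\varepsilon$. If $a$ is small, then $nk^{-Ck}>\varepsilon$, so $\mathcal R>\varepsilon$. As $\mathcal R$ is nonincreasing in $k$, the claim follows. ∎

## D Depth of Invariant Graphon Networks

### D.1 A Lower Bound for Polynomials

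**Lemma D.1.** *Let $\Lambda\ge1$, and let $\psi:[0,1]\to[0,1]$ satisfy $\psi(0)=1$ and $\psi(a)\le e^{-\Lambda a}$. Every polynomial $p$ of degree at most $k$ satisfies*
$$\sup_{[0,1]}|\psi-p|\ge\tfrac12\big(1-3k/\sqrt\Lambda\big).$$

*Proof.* Let $\epsilon$ be the error. We may assume $\epsilon\le1/2$, so $|p-1/2|\le1$ on $[0,1]$. Markov's polynomial inequality gives $|p'|\le2k^2$ there. At $a=1/(k\sqrt\Lambda)$, we obtain
$$1-k/\sqrt\Lambda\le1-e^{-\Lambda a}\le\psi(0)-\psi(a)\le2\epsilon+2k/\sqrt\Lambda.\qquad∎$$

### D.2 Proof of Theorem 5.1

Fix integers $M,J\ge1$ and $\Lambda\ge36k^2$, and a number $\eta\in(0,1)$. Let $F$ consist of $M$ disjoint stars with $2\Lambda^2$ leaves each, where every edge has multiplicity $J$.

**Step 1: Matching moments.** Put $\psi(a):=(1-a/(2\Lambda))^{2\Lambda^2}$ and $\xi:=3k/\sqrt\Lambda\le1/2$. Note that $1-\Lambda a\le\psi(a)\le e^{-\Lambda a}$ on $[0,1]$.

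By Lemma D.1 and the Hahn–Banach theorem, there is a signed measure on $[0,1]$ of total variation $1$ that annihilates the polynomials of degree at most $k$ and integrates $\psi$ to at least $(1-\xi)/2$. It has total mass zero, so it equals $(\mu_0-\mu_1)/2$ for probability measures $\mu_0,\mu_1$. These have equal moments up to order $k$, and
$$\int\psi\,\mathrm d\mu_0\ge1-\xi,\qquad\int\psi\,\mathrm d\mu_1\le\xi .$$
Their common mean $\bar a$ satisfies $1-\Lambda\bar a\le\xi$, so $\gamma:=1/(2\Lambda\bar a)\le1$. For $\tau\in[0,1]$, set $\mu_\tau:=(1-\tau)\mu_0+\tau\mu_1$.

**Step 2: The inputs.** We define a random weighted graph $H_N^\tau$ on $N$ nodes, with zero signal and zero diagonal. Give its nodes independent *types* $a_i\sim\mu_\tau$. Given the types, choose the edge weights independently. The weight of $ij$ equals $1-\eta$ with probability $\gamma a_ia_j$, and is otherwise drawn from $\mathrm{Bernoulli}(1-\eta)$.

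Whatever the types are, each weight has conditional mean $1-\eta$. Its conditional $J$-th moment, however, is within $\eta+(1-\eta)^J$ of $1-\gamma a_ia_j$. Since $\int(1-\gamma aa')\,\mathrm d\mu_\tau(a')=1-a/(2\Lambda)$, a simple star with $2\Lambda^2$ leaves has density $\int\psi\,\mathrm d\mu_\tau$ in the kernel $1-\gamma aa'$. This is within $\xi$ of $1-\tau$. Noninjective maps are negligible as $N\to\infty$, so
$$\Big|\lim_{N\to\infty}\mathbb E\,t(F,H_N^\tau)-(1-\tau)^M\Big|\le M\xi+2M\Lambda^2\big(\eta+(1-\eta)^J\big).\tag{10}$$

**Step 3: The network output.** We claim that for every $\mathcal N\in\mathfrak F^{k,2}$, the limit $\lim_N\mathbb E\,\mathcal N(H_N^\tau)$ exists and is a polynomial of degree at most $k$ in $\tau$.

At a tuple of nodes, $\mathfrak T^{(1)}$ returns an affine combination of the weights within the tuple, the normalized degrees of its nodes, and the overall mean weight. By Hoeffding's inequality and a union bound, all degrees converge to $1-\eta$ uniformly, in probability. Up to a uniform error tending to zero in probability, each channel of the first hidden layer is therefore a fixed function of the weights within the tuple.

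Each basis operator in $\mathfrak T^{(2)}$ retains some nodes of such a tuple and averages over the others. Fix distinct retained nodes, and condition on their types and mutual weights. Terms of the average that use disjoint sets of new nodes are then independent. So the average has variance $\mathcal O(1/N)$ and converges to the conditional expectation of one term with distinct nodes.

Each weight takes values in $\{0,1-\eta,1\}$, with probabilities affine in $a_ia_j$. This expectation therefore integrates a polynomial of degree at most $k-1$ in each new type. By moment matching, it is a function of the retained types and weights that *does not depend on $\tau$*.

It follows that, at a uniformly random tuple, each channel of the second hidden layer differs by $o(1)$ in probability from a bounded, $\tau$-independent function of the types and weights in that tuple. The last layer averages these channels over tuples of some length $k'\le k$. By bounded convergence, the limiting expectation is the integral of a fixed function against $\mu_\tau^{\otimes k'}$, which is a polynomial of degree at most $k$ in $\tau$. With fewer hidden layers, the same argument gives a constant. This proves the claim.

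**Step 4: Conclusion.** Suppose that $\mathcal N$ approximates $t(F,\cdot)$ uniformly with error $\epsilon$. Take expectations and limits, use (10), and apply Lemma D.1 to $(1-\tau)^M\le e^{-M\tau}$. This yields
$$\epsilon\ \ge\ \frac12-\frac{3k}{2\sqrt M}-\frac{3kM}{\sqrt\Lambda}-2M\Lambda^2\big(\eta+(1-\eta)^J\big).$$
Choosing $M$, $\Lambda$, $1/\eta$ and $J$ large, in this order, makes the right-hand side arbitrarily close to $1/2$. None of these choices depends on $\mathcal N$, so $\mathcal E(k,2)\ge1/2$. ∎
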